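\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[lined,ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Power Moment Method for Partially Sparse Eigenspace Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse principal component analysis when only part of the principal subspace is sparse. The task is to recover that part in the presence of $h$ dense factors of comparable strength. In the spiked covariance model with dimension $p$ and sparsity $k$, we determine the minimax rate for every sample size. The sample complexity is $p^{h/(h+1)}+k\log(ep/k)$. Thus sparse PCA ($h=0$) and ordinary PCA are the two ends of an infinite sequence of exponents $0,\frac12,\frac23,\frac34,\ldots$, and each dense factor moves the problem one step along it. For one sufficiently sparse direction and a general covariance matrix with an eigengap, the exponent is exactly $2h/(2h+1)$. Both thresholds are attained in polynomial time when $k$ is at most a fixed power of $p$. The upper bounds rest on a restricted perturbation theorem for matrix powers, and the lower bounds on a prior under which the dense factors can be integrated out in closed form.
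\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent vectors from $N(0,\bar A)$ in $\R^p$, and let $V$ be the span of the $r$ leading eigenvectors of $\bar A$. The \emph{partially sparse eigenspace} problem is to estimate the subspace $W$ in an orthogonal decomposition
\begin{equation}\label{eq:problem}
V=W\oplus W_{\rm dense},\qquad \dim W=d,\quad \dim W_{\rm dense}=h,\quad |\supp(W)|\le k,
\end{equation}
where $W_{\rm dense}$ contains no nearly sparse vector. The motivating example is a factor model $\bar A=\Gamma\Gamma^\top+I$ in which $d$ columns of $\Gamma$ are sparse and the other $h$ are not. Loadings need not be orthogonal, so it may happen that no eigenvector of $\bar A$ is sparse. Finding $W$ is then a form of the classical problem of rotating factors to a simple structure \citep{Kaiser58}. We are interested in bounded eigenvalues and $n\ll p$, where $V$ itself cannot be estimated.

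The case $h=0$ is sparse principal component analysis (sparse PCA), and it is well understood. \citet{YuanZhang13} write the sample covariance as $\bar A+E$ and show that, from a good start, their truncated power method recovers a sparse leading eigenvector with an error governed by the norms of small submatrices of $E$. Their theorem allows the rest of $\bar A$ to be arbitrary below an eigengap. \citet{Kumar26} remove the need for a good start. The minimax squared error is $k\log(ep/k)/n$, both for one vector and for a subspace of fixed dimension \citep{CaiMaWu13,VuLei13}; see also \citet{JohnstoneLu09} and \citet{Ma13}. The logarithmic dependence on $p$ is the main statistical reason to use sparse PCA. All of these results, however, require \emph{every} direction of the leading eigenspace to be sparse or approximately sparse. We know of no earlier guarantee with $n\ll p$ for \eqref{eq:problem} with $h\ge1$ arbitrary dense factors.

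This paper determines the cost of dropping that requirement. For $h\geq1$ and small $k$, the number of observations that is necessary and sufficient for a small constant error is of order
\[
p^{h/(h+1)}\ \text{ in the spiked model},\qquad
p^{2h/(2h+1)}\ \text{ for a general covariance with } d=1 .
\]
So the logarithmic dependence on $p$ is lost as soon as $h=1$, but a sublinear sample suffices for every fixed $h$. In the spiked model the exponent does not depend on the number of sparse factors, and we obtain the whole minimax rate as a function of $n$, $p$ and $k$. The main estimator, which we call the \emph{power moment method}, first locates a small space of sparse candidates. It then decides among them by using $2h+1$ steps of untruncated power iteration.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\|\cdot\|_1$, $\|\cdot\|_{\max}$ for the entrywise $\ell_2$, $\ell_1$ and $\ell_\infty$ norms. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order. For symmetric $E$, the \emph{restricted perturbation error} $\rho(E,s)$ is the maximum of $|x^\top Ex|$ over $s$-sparse unit vectors. Restrictions to an index set $F$ are denoted by $x_F$ and $E_F$. The orthogonal projector onto $T$ is $P_T$, and $\supp(W)$ is the union of the supports of the vectors in $W$. For subspaces of equal dimension, the loss $\ell(W,W')=\|P_W-P_{W'}\|^2$ is the squared sine of the largest principal angle.

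Throughout, $d\ge1$ and $h\ge0$ are fixed, as are numbers $\Lambda,\Delta>0$ and $\kappa\in(0,1]$. Positive constants $c,C,C_0,\ldots$ depend only on these. We put
\[
r=d+h,\quad s=2rk,\quad L=k\log\frac{ep}{k},\quad
B=\frac1n\Big(1+\frac pn\Big)^{h},\quad
\delta_j=\frac1{\sqrt n}\Big(1+\frac pn\Big)^{(j-1)/2}.
\]

\subsection{Paper Organization}

Section~\ref{sec:method} presents the method and Section~\ref{sec:analysis} its deterministic guarantee. Section~\ref{sec:app} gives the main statistical results and relates them to earlier work. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\section{Power Moment Method}\label{sec:method}

Let $S=\bar A-I$. A dense factor may put a constant share of its weight on a few coordinates. On small submatrices of $S$ it then looks like a sparse factor. The difference appears in small submatrices of $S^2,S^3,\ldots$, because these involve paths through the other coordinates.

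The method has two stages, and each uses its own half of the sample. A stage splits its half into $2h+1$ equal batches, with sample covariances $A^{(1)},\ldots,A^{(2h+1)}$, and forms
\begin{equation}\label{eq:powers}
\hat S_j=\text{symmetric part of }(A^{(1)}-I)\cdots(A^{(j)}-I),\qquad E_j=\hat S_j-S^j,\qquad 1\le j\le 2h+1 .
\end{equation}
The first stage finds a subspace $T$ of sparse vectors that has dimension at most $r$ and nearly contains $W$. The second fits the following description of the factors as seen from $T$.

\begin{definition}
A \emph{reduced model} on $T$ consists of vectors $b_1,\ldots,b_r\in T$ with $\|b_l\|^2\le\Lambda$, and numbers $t_1=\cdots=t_d=0$ and $t_{d+1},\ldots,t_r\in[\kappa^2\Delta,\Lambda]$. With $H=[b_1,\ldots,b_r]$ and $H_0=[b_1,\ldots,b_d]$, we require $H_0^\top H_0\succeq(\Delta/2)I$. The \emph{sparse part} of the model is $\range(H_0)$, and its \emph{moments} are
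\[
M_j=H\big(H^\top H+\diag(t)\big)^{j-1}H^\top,\qquad j\ge1 .
\]
\end{definition}

Here $b_l$ stands for the part of a factor inside $T$, and $t_l$ for its squared length outside $T$. The directions outside $T$ are never estimated. The procedure is given in Algorithm~\ref{alg:pm}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Parameters}{Parameters}
\SetKwInOut{Output}{Output}
\Parameters{sparsity $k$; tolerances $\eta$, $\eps$ and $\rho_1\le\cdots\le\rho_{2h+1}$}
\Output{a $d$-dimensional subspace $\hat W$}
\emph{Stage 1.} Let $\langle u,v\rangle=u^\top\hat S_1v$, $\nu=(r+2)9^r\eta$ and $F=\emptyset$.\;
\For{each of $k+1$ rounds}{
Set $v_i=e_i$ for all $i\notin F$.\;
\While{some $i\notin F$ has $\langle v_i,v_i\rangle>\nu$}{
Choose the pivot $j\notin F$ that maximizes $\langle v_j,v_j\rangle$, and add $j$ to $F$.\;
Set $v_i\leftarrow v_i-\big(\langle v_i,v_j\rangle/\langle v_j,v_j\rangle\big)v_j$ for all $i\notin F$.\;}}
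Let $T$ be the span of the leading $\min(r,|F|)$ eigenvectors of $(\hat S_1)_F$.\;
\emph{Stage 2.} Find a reduced model on $T$ with $\|M_j-P_T\hat S_jP_T\|\le2\rho_j+C_0\eps^2$ for all $j\le2h+1$. Return its sparse part.\;
\caption{Power Moment Method}\label{alg:pm}
\end{algorithm}

\begin{remark}\label{rem:time}
A reduced model on $T$ has $O(r^2)$ bounded parameters, and its moments are Lipschitz in them. We shall take $\rho_j\ge n^{-1/2}$, and some model will meet the constraints with slack $\rho_j$. Stage 2 can therefore search a net of mesh $c/\sqrt n$. For fixed $r$ the algorithm runs in time polynomial in $n$ and $p$.
\end{remark}

\section{Sparse Recovery Analysis}\label{sec:analysis}

\begin{assumption}\label{ass:main}
The matrix $\bar A\succeq0$ has $\lambda_1(\bar A)\le\Lambda$ and $\lambda_r(\bar A)-\lambda_{r+1}(\bar A)\ge\Delta$. Its leading $r$-dimensional eigenspace $V$ has the form \eqref{eq:problem}, and every unit vector in $W_{\rm dense}$ is at distance at least $\kappa$ from the set of $s$-sparse vectors.
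\end{assumption}

Let $\mathcal G$ be the class of all such matrices. The \emph{spiked} class $\mathcal S\subset\mathcal G$ consists of those with $\lambda_{r+1}=\cdots=\lambda_p=1$. The condition on $W_{\rm dense}$ only serves to identify $W$; a dense factor may still have most of its weight on one coordinate. If $y$ is $k$-sparse, then $u=y-P_Wy$ is $2k$-sparse and $P_Vu\in W_{\rm dense}$. Hence $\|P_Vu\|^2\le(1-\kappa^2)\|u\|^2$, that is,
\begin{equation}\label{eq:ident}
\dist(y,V)\ge\kappa\,\dist(y,W).
\end{equation}

The following recovery result is deterministic: the $E_j$ may be any symmetric matrices.

\begin{theorem}\label{thm:det}
Let $\bar A\in\mathcal S$. Let $T$ be a subspace of $s$-sparse vectors with $\|(I-P_T)P_W\|\le\eps$, where $\Lambda\eps^2\le\kappa^2\Delta/2$. Suppose that $\|P_TE_jP_T\|\le\rho_j$ for $j\le 2h+1$, with $\rho_1\le\cdots\le\rho_{2h+1}$. For a suitable constant $C_0$, Stage 2 of Algorithm~\ref{alg:pm} is feasible, and every possible output satisfies
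\[
\ell(\hat W,W)\le C\Big(\eps^2+\max_{1\le j\le h+1}\rho_j\,\rho_{2h+2-j}\Big).
\]
\end{theorem}

\begin{remark}
We always have $\|P_TE_jP_T\|\le\rho(E_j,s)$. For $h=0$ the last term is thus at most the quantity $\rho(E,s)^2$ of \citet{YuanZhang13}. For $h\ge1$ it matters that the errors enter in products. In a sample, $\rho_j$ is of order $\delta_j$, and near the threshold the estimates of the powers above $h+1$ have errors that tend to infinity. Each of them is paired with a very accurate low power, and
\begin{equation}\label{eq:pair}
\delta_j\,\delta_{2h+2-j}=B\quad\text{for every }j .
\end{equation}
\end{remark}

\section{Applications}\label{sec:app}

We now turn to Gaussian samples. The lower bounds need the classes to be rich enough. For them we assume, with a small constant $c_0=c_0(r)>0$, that
\begin{equation}\label{eq:rich}
\Lambda\ge2,\qquad \Delta\le c_0,\qquad \kappa\le c_0,\qquad d+1\le k\le c_0p .
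\end{equation}

\subsection{The Spiked Covariance Model}

\begin{theorem}\label{thm:spiked}
Let
\[
R=\min\Big\{1,\ LB,\ B+\sqrt{L/n}\Big\}.
\]
\begin{itemize}
\item[(a)] There is an estimator that, for every $\bar A\in\mathcal S$, has $\ell(\hat W,W)\le CR$ with probability at least $0.9$.
\item[(b)] With suitable tolerances, Algorithm~\ref{alg:pm} runs in polynomial time and, for every $\bar A\in\mathcal S$, has $\ell(\hat W,W)\le C\big(B+k\sqrt{\log p/n}\big)$ with probability at least $0.9$.
\item[(c)] Under \eqref{eq:rich}, for every estimator there is an $\bar A\in\mathcal S$ such that $\ell(\hat W,W)\ge cR$ with probability at least $1/4$.
\end{itemize}
\end{theorem}

In particular, consistent estimation is possible if and only if
\[
n\gg p^{h/(h+1)}+k\log(ep/k).
\]
Algorithm~\ref{alg:pm} is consistent when $n\gg p^{h/(h+1)}+k^2\log p$. The $k^2$ in the second term is the usual computational barrier of sparse PCA \citep{BerthetRigollet13,BrennanBresler19}. When $k^2\log p\le p^{h/(h+1)}$ it is dominated by the first, so polynomial time costs no extra observations. Table~\ref{tab:rates} shows the regimes of $R$. The classical rate $L/n$ returns only when $n$ is of order $p$.

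\begin{table}[ht]
\centering
\caption{The minimax rate for $h\ge1$ and $L\le p^{h/(h+1)}$, up to constants.}\label{tab:rates}
\medskip
\begin{tabular}{lccccc}
\hline
$n$ up to & $p^{h/(h+1)}$ & $(p^{2h}/L)^{1/(2h+1)}$ & $(Lp^{2h})^{1/(2h+1)}$ & $p$ & $\infty$\\
\hline
$R$ & $1$ & $p^h/n^{h+1}$ & $\sqrt{L/n}$ & $Lp^h/n^{h+1}$ & $L/n$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The term $B$ is not a cost of searching for the support or of initialization. For $d=1$ its lower bound uses two nearby directions in the plane of the first two coordinates. It therefore holds even when these coordinates are known and a start with small constant error is supplied.
\end{remark}

\subsection{General Covariance Matrices}

Next we allow an arbitrary spectrum below the gap, as \citet{YuanZhang13} do, and look for one sparse direction. Thus $d=1$, $r=h+1$, and $W$ is spanned by a unit vector $\bar x$.

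For a polynomial $f(z)=\sum_jf_jz^j$ of degree at most $2h+1$, put $\hat S[f]=\sum_jf_j\hat S_j$, with $\hat S_0=I$. For $a\in\R^r$ let $f_a(z)=\prod_{l\le r}(a_l-z)$. If $a$ lists the leading eigenvalues of $S$, then $f_a(S)\bar x=0$. Algorithm~\ref{alg:gen} looks for a sparse vector that appears to be annihilated by a polynomial of this form whose smallest root is as large as possible. For $h=0$ this amounts to maximizing the Rayleigh quotient.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Parameters}{Parameters}
\SetKwInOut{Output}{Output}
\Parameters{sparsity $k$; accuracy $\zeta\in(0,1)$; grid $\mathcal N=(\zeta\mathbb Z\cap[-1,\Lambda])^r$}
\Output{a $k$-sparse unit vector $y$}
\emph{Stage 1.} Let $\mathcal X=\{X\succeq0:\Tr X=1,\ \|X\|_1\le k\}$ and $\mathcal C=\emptyset$.\;
\For{$a\in\mathcal N$}{
Maximize $\log\det(X+\zeta I)$, to within $1$, over $X\in\mathcal X$ with $\Tr(\hat S[f_a]X)\le C_1\zeta$. Skip $a$ if this is infeasible.\;
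Take a $\sqrt\zeta$-net of the unit sphere in the span of the leading $r$ eigenvectors of $X$.\;
Truncate each net point to its $k$ largest entries in absolute value, normalize it, and add it to $\mathcal C$.\;}
\emph{Stage 2.} Among the pairs $(y,a)\in\mathcal C\times\mathcal N$ with $|y^\top\hat S[z^jf_a]y|\le C_2\zeta$ for $0\le j\le h$, choose one that maximizes $\min_la_l$. Return $y$.\;
\caption{Power Moment Method for General Covariance}\label{alg:gen}
\end{algorithm}

\begin{theorem}\label{thm:general}
\begin{itemize}
\item[(a)] Let $d=1$, $\alpha\in(0,1)$ and $K=k^2\log p$. There are $\zeta$ and $C_\alpha$, depending only on $\alpha$ and the fixed parameters, such that if
\[
n\ge C_\alpha\Big(p^{2h/(2h+1)}+K^{1/(h+1)}p^{h/(h+1)}+K\Big),
\]
then for every $\bar A\in\mathcal G$ Algorithm~\ref{alg:gen} returns, in polynomial time, a vector with $1-(y^\top\bar x)^2\le\alpha$ with probability at least $0.9$. Without the restriction on time, one may take $K=L$.
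\item[(b)] Let $h\ge1$ and assume \eqref{eq:rich}. If $n\le c\,p^{2h/(2h+1)}$, then for every estimator there is an $\bar A\in\mathcal G$ such that $\ell(\hat W,W)\ge c$ with probability at least $1/4$.
\end{itemize}
\end{theorem}

The two parts match up to constants when $K\le p^{h/(2h+1)}$, and hence for every $h\geq 1$ when $K\le p^{1/3}$. For $h=0$ a general spectrum needs no more observations than a spiked one. Theorem~\ref{thm:general} shows that this fails for all $h\ge1$: a general spectrum has the same effect on the exponent as doubling the number of dense factors. In part (b), a single extra spike below the gap is enough to cause this.

\subsection{Connection with Existing Methods}

Methods that find a sparse vector in a subspace \citep{Spielman12,BarakKelnerSteurer14} take the subspace as input. Factor rotation \citep{Kaiser58,RoheZeng23} and the theory of weak factors \citep{ChoiYuan24} work in regimes where the principal components are consistent. With bounded eigenvalues that requires $n\gg p$ \citep{JohnstoneLu09}. A dense factor with negligible weight on every $s$ coordinates can be absorbed into the perturbation $E$ of \citet{YuanZhang13}. Our lower bounds use dense factors that are not of this kind.

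The closest work in technique is that of \citet{KongValiant18} on the explained variance in regression. They estimate quadratic forms in powers of a covariance matrix with the error scale $\delta_j$, and Lemma~\ref{lem:conc} is a sample-splitting version of that idea. They, and earlier \citet{VerzelenGassiat18}, prove lower bounds by matching moments. In their problem the number of powers depends on the desired accuracy, whereas here it is fixed by an algebraic identity. This is reminiscent of moment comparison for finite mixtures \citep{WuYang20}.

The polynomial used to analyze Stage 2 of Algorithm~\ref{alg:gen} is of the kind used for Gauss quadrature and Ritz values \citep{GolubMeurant10}. The set $\mathcal X$ is the relaxation of \citet{Aspremont07}, and the determinant criterion comes from optimal design \citep{KieferWolfowitz60}. The $k+1$ rounds of pivoted Cholesky factorization in Algorithm~\ref{alg:pm} follow the peeling idea of \citet{Agarwal08}.

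\section{Conclusion and Future Work}\label{sec:conclusion}

The sparse part of a principal subspace can be recovered long before the subspace itself, and the number of dense factors determines exactly how long. For the spiked model we have found the minimax rate. For a general covariance and one sufficiently sparse direction we have found the sample complexity.

Several questions are not settled here. The polynomial-time rate in Theorem~\ref{thm:spiked}(b) is not minimax in all regimes. We do not know whether the middle term in Theorem~\ref{thm:general}(a) is necessary, and that upper bound is proved only for $d=1$. Finally, the constants and running times grow quickly with $r$, and we have not tested the algorithms numerically.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2008)]{Agarwal08} P. K. Agarwal, S. Har-Peled and H. Yu. Robust shape fitting via peeling and grating coresets. \emph{Discrete Comput. Geom.}, 2008.
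\bibitem[Barak et al.(2014)]{BarakKelnerSteurer14} B. Barak, J. Kelner and D. Steurer. Rounding sum-of-squares relaxations. \emph{STOC}, 2014.
\bibitem[Berthet and Rigollet(2013)]{BerthetRigollet13} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem[Brennan and Bresler(2019)]{BrennanBresler19} M. Brennan and G. Bresler. Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. \emph{COLT}, 2019.
\bibitem[Cai et al.(2013)]{CaiMaWu13} T. T. Cai, Z. Ma and Y. Wu. Sparse PCA: optimal rates and adaptive estimation. \emph{Ann. Statist.}, 2013.
\bibitem[Choi and Yuan(2024)]{ChoiYuan24} J. Choi and M. Yuan. High dimensional factor analysis with weak factors. arXiv:2402.05789, 2024.
\bibitem[d'Aspremont et al.(2007)]{Aspremont07} A. d'Aspremont, L. El Ghaoui, M. I. Jordan and G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Review}, 2007.
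\bibitem[Golub and Meurant(2010)]{GolubMeurant10} G. H. Golub and G. Meurant. \emph{Matrices, Moments and Quadrature with Applications}. Princeton University Press, 2010.
\bibitem[Johnstone and Lu(2009)]{JohnstoneLu09} I. M. Johnstone and A. Y. Lu. On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.}, 2009.
\bibitem[Kaiser(1958)]{Kaiser58} H. F. Kaiser. The varimax criterion for analytic rotation in factor analysis. \emph{Psychometrika}, 1958.
\bibitem[Kiefer and Wolfowitz(1960)]{KieferWolfowitz60} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 1960.
\bibitem[Kong and Valiant(2018)]{KongValiant18} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018. arXiv:1805.01626.
\bibitem[Kumar et al.(2026)]{Kumar26} S. Kumar, P. Sarkar, K. Tian and P. Zhang. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607, 2026.
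\bibitem[Ma(2013)]{Ma13} Z. Ma. Sparse principal component analysis and iterative thresholding. \emph{Ann. Statist.}, 2013.
\bibitem[Rohe and Zeng(2023)]{RoheZeng23} K. Rohe and M. Zeng. Vintage factor analysis with Varimax performs statistical inference. \emph{J. R. Stat. Soc. B}, 2023.
\bibitem[Spielman et al.(2012)]{Spielman12} D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. \emph{COLT}, 2012.
\bibitem[Verzelen and Gassiat(2018)]{VerzelenGassiat18} N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 2018.
\bibitem[Vu and Lei(2013)]{VuLei13} V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.}, 2013.
\bibitem[Wu and Yang(2020)]{WuYang20} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 2020.
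\bibitem[Yuan and Zhang(2013)]{YuanZhang13} X.-T. Yuan and T. Zhang. Truncated power method for sparse eigenvalue problems. \emph{J. Mach. Learn. Res.}, 2013. arXiv:1112.2679.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:det}}

We first check that the truth is close to a reduced model.

\begin{lemma}\label{lem:reduce}
Let $\bar A$, $T$ and $\eps$ be as in Theorem~\ref{thm:det}. There is a reduced model on $T$ with $\|M_j-P_TS^jP_T\|\le C_0\eps^2$ for $j\le2h+1$ and $\ell(\range(H_0),W)\le C\eps^2$.
\end{lemma}

\begin{proof}
Write $S=ZZ^\top$ with $Z\in\R^{p\times r}$, so that $\range(Z)=V$ and $\Delta I\preceq Z^\top Z\preceq\Lambda I$. Multiply $Z$ on the right by an orthogonal matrix so that the columns of $(I-P_T)Z$ are orthogonal, with squared norms $\tau_1\le\cdots\le\tau_r$. If $Za\in W$, then $\|(I-P_T)Za\|^2\le\Lambda\eps^2\|a\|^2$. If $Za\in W_{\rm dense}$, then $\|(I-P_T)Za\|^2\ge\kappa^2\Delta\|a\|^2$, because $P_TZa$ is $s$-sparse. By the Courant--Fischer theorem, $\tau_l\le\Lambda\eps^2$ for $l\le d$ and $\tau_l\ge\kappa^2\Delta$ for $l>d$.

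Take $H=P_TZ$, and $t_l=\tau_l$ for $l>d$. Since $Z^\top Z=H^\top H+\diag(\tau)$, we have $H_0^\top H_0\succeq(\Delta-\Lambda\eps^2)I\succeq(\Delta/2)I$. Also
\[
P_TS^jP_T=H\big(H^\top H+\diag(\tau)\big)^{j-1}H^\top ,
\]
and $|\tau_l-t_l|\le\Lambda\eps^2$ for all $l$. This gives the bound on the moments. Finally, let $x=Za$ be a unit vector in $W$. Then $\|x-Ha\|^2=\sum_l\tau_la_l^2\le\eps^2$, so $\sum_{l>d}a_l^2\le C\eps^2$. Hence $\dist(x,\range(H_0))\le C\eps$.
\end{proof}

The next lemma is the main step. It recovers a determinant at infinity from Taylor coefficients at zero.

\begin{lemma}\label{lem:stable}
Suppose that two reduced models on $T$ satisfy $\|M_j-M_j'\|\le\sigma_j$ for $j\le 2h+1$, with $\sigma_1\le\cdots\le\sigma_{2h+1}$. Then the loss $\theta^2$ between their sparse parts satisfies
\[
\theta^2\le C\max_{1\le j\le h+1}\min(\sigma_j,1)\min(\sigma_{2h+2-j},1).
\]
\end{lemma}

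\begin{proof}
Define
\[
\Phi(w)=H\big(I-w\diag(t)\big)^{-1}H^\top=H_0H_0^\top+\sum_{l>d}\frac{b_lb_l^\top}{1-t_lw},
\]
and define $\Phi'$ from the second model in the same way. By the Woodbury formula, $(I-w\Phi(w))^{-1}=I+\sum_{j\ge1}M_jw^j$ near $w=0$. The coefficient of $w^i$ in $\Phi$ is therefore a fixed noncommutative polynomial in $M_1,\ldots,M_{i+1}$. These matrices are bounded, so for $i\le 2h$ the coefficient of $w^i$ in $\Phi-\Phi'$ has norm at most $C\min(\sigma_{i+1},1)$.

Assume $\theta>0$. Let $x\in\range(H_0)$ and $x'\in\range(H_0')$ be principal vectors for the largest angle, and let $O\in\R^{p\times2}$ be an orthonormal basis of their span. Put $\Psi(w)=O^\top(\Phi(w)-\Phi'(w))O=\sum_i\Psi_iw^i$.

Let $u,u'$ be unit vectors in this plane with $u\perp x$ and $u'\perp x'$. The plane projects into the line of $x$ in $\range(H_0)$, so $H_0^\top u=0$. Likewise $H_0'^\top u'=0$. Moreover $|u^\top x'|=|u'^\top x|=\theta$. In the basis $(u,u')$, the form $H_0H_0^\top-H_0'H_0'^\top$ thus has one diagonal entry at most $-\Delta\theta^2/2$ and the other at least $\Delta\theta^2/2$. Its determinant is at most $-\Delta^2\theta^4/4$. The Gram determinant of $(u,u')$ is $\theta^2$, so
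\begin{equation}\label{eq:detlow}
|\det\Psi(\infty)|\ge\Delta^2\theta^2/4 .
\end{equation}

Now $\Psi(w)$ is $\Psi(\infty)$ plus $2h$ matrices of rank at most one, each divided by a factor $1-t_lw$ or $1-t_l'w$. Let $Q(w)=\sum_iQ_iw^i$ be the product of these $2h$ factors. A determinant is affine in the coefficient of each rank-one term, so $Q\det\Psi$ is a polynomial of degree at most $2h$. Computing its coefficient of $w^{2h}$ first at infinity and then at zero gives
\[
\Big(\prod_{l>d}t_lt_l'\Big)\det\Psi(\infty)=\sum_{i+j\le2h}Q_{2h-i-j}\big([\Psi_i]_{11}[\Psi_j]_{22}-[\Psi_i]_{12}[\Psi_j]_{21}\big).
\]
The product on the left is at least $(\kappa^2\Delta)^{2h}$, and the $Q_i$ are bounded. Together with \eqref{eq:detlow} and the monotonicity of $\sigma_j$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The model of Lemma~\ref{lem:reduce} meets the constraints of Stage 2 with slack $\rho_j$. Compare it with any feasible model by Lemma~\ref{lem:stable}, with $\sigma_j=3\rho_j+2C_0\eps^2$. Since $\min(\sigma_j,1)\le C(\min(\rho_j,1)+\eps^2)$, the loss between their sparse parts is at most $C(\eps^2+\max_j\rho_j\rho_{2h+2-j})$. The triangle inequality for $\sqrt\ell$ completes the proof.
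\end{proof}

\section{Proofs of the Upper Bounds}

\begin{lemma}\label{lem:conc}
Let $\bar A\in\mathcal G$, $n\ge C$, $1\le t\le n$ and $j\le2h+1$. For fixed unit vectors $u,v$, we have $|u^\top E_jv|\le C\sqrt t\,\delta_j$ with probability at least $1-Ce^{-t}$. Consequently each of the following holds, for all $j\le2h+1$, with probability at least $0.99$:
\begin{itemize}
\item[(i)] $\rho(E_j,s)\le C\sqrt L\,\delta_j$, provided $n\ge CL$;
\item[(ii)] $\|E_j\|_{\max}\le C\sqrt{\log p}\,\delta_j$, provided $n\ge C\log p$;
\item[(iii)] $\|P_TE_jP_T\|\le C\delta_j$, for a fixed subspace $T$ of dimension at most $r$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N_i=A^{(i)}-\bar A$. For fixed unit vectors $a,b$, with probability at least $1-Ce^{-t}$,
\[
|a^\top N_ib|\le C\sqrt{t/n},\qquad \|(S+N_i)b\|\le C\sqrt{1+p/n}.
\]
The first bound is Bernstein's inequality. For the second, let $\Xi$ be the standard Gaussian matrix that generates the batch. For a unit vector $e$ we have $\Xi^\top\Xi e=\|\Xi e\|^2e+\|\Xi e\|g$, where $g$ is standard Gaussian in $e^\perp$. By $\chi^2$ tail bounds, this has norm at most $C\sqrt{n(n+p)}$ except with probability $Ce^{-n}$. Now use
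\[
\prod_{i\le j}(S+N_i)-S^j=\sum_{i\le j}S^{i-1}N_i(S+N_{i+1})\cdots(S+N_j).
\]
The batches are independent, so in each term we can apply the second bound $j-i$ times from the right and then the first bound once. Transposing handles the other half of the symmetric part. Statements (i)--(iii) follow by union bounds over $1/4$-nets or over entries, with $t=CL$, $t=C\log p$ and $t=C$.
\end{proof}

The next two lemmas construct $T$, with and without a limit on running time. Both use $S\succeq\Delta P_V$ and $\operatorname{rank}S=r$.

\begin{lemma}\label{lem:pivot}
Let $\bar A\in\mathcal S$ and $\|E_1\|_{\max}\le\eta$. Stage 1 of Algorithm~\ref{alg:pm} returns a subspace $T$ of $s$-sparse vectors with $\|(I-P_T)P_W\|^2\le Ck\eta$.
\end{lemma}

\begin{proof}
On vectors of $\ell_1$ norm at most $3^r$, the forms $\langle u,v\rangle$ and $u^\top Sv$ differ by at most $9^r\eta\le\nu/2$. While the $v_i$ obey this bound, the Cauchy--Schwarz inequality for $S$ and the choice of the pivot give $|\langle v_i,v_j\rangle|\le\langle v_j,v_j\rangle+\nu\le2\langle v_j,v_j\rangle$. By induction, $\|v_i\|_1\le3^m$ after $m\le r$ pivots of a round. The pivot vectors of a round are orthogonal under $\langle\cdot,\cdot\rangle$. If there were $r+1$ of them, their Gram matrix under $S$ would have all eigenvalues above $\nu-(r+1)9^r\eta\ge0$, which is impossible. Hence $|F|\le r(k+1)\le s$.

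Different rounds have disjoint pivot sets, so some round has no pivot in $\supp(W)$. Let $x\in W$ be a unit vector and let $i$ be outside the final set $F$. At the end of that round, $v_i^\top x=[x]_i$ and $v_i^\top Sv_i\le2\nu$. Hence $\Delta[x]_i^2\le2\nu$, and $\|x-x_F\|^2\le Ck\eta$.

Let $u=x_F-P_Tx$. It is supported on $F$, it is orthogonal to $T$, and $u^\top x=\|u\|^2$. By Weyl's inequality, the eigenvalues of $(\hat S_1)_F$ after the $r$-th are at most $s\eta$. Therefore $\Delta\|u\|^4\le u^\top Su\le2s\eta\|u\|^2$, so $\|u\|^2\le Ck\eta$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\bar A\in\mathcal S$ and $\rho(E_1,s)\le\delta$. From $\hat S_1$ and $\delta$ one can construct a subspace $T$ of $s$-sparse vectors with $\dim T\le r$ and $\|(I-P_T)P_W\|^2\le C\delta$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of $k$-sparse unit vectors $y$ such that $\Delta(u^\top y)^2\le u^\top\hat S_1u+\delta$ for all $s$-sparse unit vectors $u$. It is compact and contains the unit vectors of $W$. Choose $y_1,\ldots,y_{r+1}\in\mathcal K$ in turn, each as far as possible from the span of its predecessors, and call these distances $a_1\ge\cdots\ge a_{r+1}$. Let $T$ be the span of $y_1,\ldots,y_r$. It suffices to prove $a_{r+1}^2\le C\delta$, and we may assume $a_{r+1}>0$.

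The union $F$ of the supports has size at most $(r+1)k\le s$. Every unit vector $u\in\R^F$ with $S_Fu=0$ has $\Delta(u^\top y_i)^2\le2\delta$. So each $y_i$ is within $C\sqrt\delta$ of $\range(S_F)$, which has dimension at most $r$. The least singular value of $[y_1,\ldots,y_{r+1}]$ is therefore at most $C\sqrt\delta$. By the greedy choice, the triangular factor in its QR decomposition is $\diag(a)N$, where $N$ has unit diagonal and entries in $[-1,1]$. As $\|N^{-1}\|\le C$, the same singular value is at least $a_{r+1}/C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spiked}(a) and (b)]
The loss is at most one. We may thus assume that $L/n$ in (a), and $k^2\log p/n$ in (b), is below a small constant.

For (b), take $\eta=C\sqrt{\log p/n}$, $\eps^2=Ck\eta$ and $\rho_j=C\delta_j$. The subspace $T$ is independent of the second half of the sample. Lemmas~\ref{lem:conc}(ii), \ref{lem:conc}(iii) and \ref{lem:pivot} verify the hypotheses of Theorem~\ref{thm:det}. By \eqref{eq:pair} the loss is at most $C(\eps^2+B)$. Remark~\ref{rem:time} bounds the running time.

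For (a), replace Stage 1 by Lemma~\ref{lem:local} with $\delta=C\sqrt{L/n}$. The same argument gives the bound $C(B+\sqrt{L/n})$. When $LB$ is smaller, we instead choose any $\bar A'=I+S'\in\mathcal S$ with $\rho(\hat S_j-S'^j,s)\le C\sqrt L\,\delta_j$ for all $j\le2h+1$, and return its sparse subspace $W'$. By Lemma~\ref{lem:conc}(i), $\bar A$ itself qualifies with probability at least $0.99$. Apply Lemma~\ref{lem:reduce} to both matrices, with $T=W+W'$ and $\eps=0$. The two reduced models have sparse parts $W$ and $W'$, and their moments differ by at most $2C\sqrt L\,\delta_j$. Lemma~\ref{lem:stable} and \eqref{eq:pair} give $\ell(W',W)\le CLB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
The sizes of $\mathcal N$ and $\mathcal C$ are bounded in terms of $\zeta$, so the algorithm solves a bounded number of convex programs. By choosing $C_\alpha$ we can make $K\delta_r^2$ and $\delta_{2h+1}^2$ as small as we wish in terms of $\zeta$. By Lemma~\ref{lem:conc}, with probability at least $0.9$ we then have
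\begin{align*}
|\Tr(E_jX)|&\le\zeta\quad(X\in\mathcal X,\ j\le r)&&\text{in Stage 1},\\
|y^\top E_jy|&\le\zeta\quad(y\in\mathcal C,\ j\le2h+1)&&\text{in Stage 2}.
\end{align*}
For $K=L$, replace $\mathcal X$ by the convex hull of the matrices $yy^\top$ with $y$ a $k$-sparse unit vector, and use part (i) of that lemma in place of part (ii).

Let $\mu_l=\lambda_l(S)$ and $\mu=(\mu_1,\ldots,\mu_r)$. The matrix $f_\mu(S)$ vanishes on $V$, and $f_\mu(S)\succeq\Delta^r(I-P_V)$. Choose $a^*\in\mathcal N$ with $\mu_l\le a_l^*\le\mu_l+\zeta$. Then $\|f_{a^*}(S)-f_\mu(S)\|\le C\zeta$.

Consider Stage 1 with $a=a^*$. For large $C_1$ the matrix $\bar x\bar x^\top$ is feasible. The computed $X$ satisfies $\Tr((I-P_V)X)\le C\zeta$, so $\sum_{i>r}\lambda_i(X)\le C\zeta$. Comparing $X$ with the feasible point $(X+\bar x\bar x^\top)/2$ gives
\[
\log\big(1+\bar x^\top(X+2\zeta I)^{-1}\bar x\big)\le1+\sum_i\log\frac{\lambda_i(X)+\zeta}{\lambda_i(X)/2+\zeta}\le1+r+\sum_{i>r}\frac{\lambda_i(X)}\zeta\le C .
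\]
Since $\lambda_{r+1}(X)\le C\zeta$, the vector $\bar x$ is within $C\sqrt\zeta$ of the span of the leading $r$ eigenvectors of $X$. Truncation and normalization each at most double the distance to the $k$-sparse unit vector $\bar x$. So some $y_0\in\mathcal C$ has $\|y_0-\bar x\|^2\le C\zeta$.

In Stage 2, $|y_0^\top S^jf_\mu(S)y_0|\le C\dist(y_0,V)^2\le C\zeta$ for $j\le h$. Hence $(y_0,a^*)$ is feasible for large $C_2$, and the chosen pair $(y,a)$ has $\min_la_l\ge\mu_r$. Consider
\[
\varphi(z)=f_a(z)\prod_{l\le h}(\mu_l-z).
\]
It vanishes at $\mu_1,\ldots,\mu_h$, it is nonnegative at $\mu_r$, and it is at least $\Delta^{2h+1}$ at all later eigenvalues. It is also a combination of $f_a,zf_a,\ldots,z^hf_a$ with bounded coefficients. Feasibility of $(y,a)$ therefore gives
\[
\Delta^{2h+1}\dist(y,V)^2\le y^\top\varphi(S)y\le C\zeta .
\]
By \eqref{eq:ident}, $1-(y^\top\bar x)^2\le C\zeta$. Take $\zeta=\alpha/C$.
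\end{proof}

\section{Proofs of the Lower Bounds}

It suffices to treat $d=1$, provided that we allow any $s\le cp$. Indeed, we can then append $d-1$ independent coordinates of variance $2$ and include them in $W$. This preserves distances between the targets and changes the rates only by constants.

\subsection{Integrating out the dense factors}

Let $h\ge1$. Split the coordinates into a top block of size $m\le p/2$ and a bottom block of size $q=p-m$. Write the $n\times p$ data matrix as $X=(U,Y)$ accordingly. A \emph{design} consists of a matrix $G_0$ with $m$ rows and one or two columns, vectors $g_1,\ldots,g_h\in\R^m$, and numbers $t_1,\ldots,t_h\in(0,0.1]$, such that $\|G_0\|_F^2+\sum_j\|g_j\|^2\le0.1$. For $\xi=[\xi_1,\ldots,\xi_h]\in\R^{q\times h}$ put
\[
G=\begin{pmatrix}G_0&g_1&\cdots&g_h\\0&\sqrt{t_1/q}\,\xi_1&\cdots&\sqrt{t_h/q}\,\xi_h\end{pmatrix},\qquad\bar A_\xi=(I-GG^\top)^{-1}.
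\]
Fix $\omega\in(0,0.1]$. Let $\mathcal Z$ be the set of $\xi$ such that $\|\xi^\top\xi/q-I\|\le\omega$ and every $s$ rows of $\xi$ have squared Frobenius norm at most $\omega q$. On $\mathcal Z$ we have $\|G\|^2\le1/4$, so $I\preceq\bar A_\xi\preceq\frac43I$. A vector in $\range(\xi)$ has at most half of its squared norm on any $s$ coordinates. So for $v\in\range(G)$ with bottom block $v^{\rm bot}$,
\begin{equation}\label{eq:spread}
\dist(v,\{s\text{-sparse vectors}\})^2\ge\|v^{\rm bot}\|^2/2 .
\end{equation}
For $w\in[0,2]$ define
\[
\Phi(w)=G_0G_0^\top+\sum_{j}\frac{g_jg_j^\top}{1-t_jw},\qquad
\psi(w)=-\frac12\log\det(I-\Phi(w))-\frac12\sum_j\log(1-t_jw).
\]
Note that $0\preceq\Phi(w)\preceq I/8$. Let $(w_i,o_i)$, $i\le n$, be the eigenvalues and orthonormal eigenvectors of $YY^\top/q$. Let $\mathcal Y$ be the event that $|w_i-1|\le C_3\sqrt{n/p}$ for all $i$. The design determines a law $\Q$ of $(U,Y)$ as follows.
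\begin{itemize}
\item Relative to the standard Gaussian law, $Y$ has density proportional to $1_{\mathcal Y}\exp\sum_i\psi(w_i)$.
\item Given $Y$, the vectors $U^\top o_i$ are independent with laws $N(0,(I-\Phi(w_i))^{-1})$.
\end{itemize}

\begin{lemma}\label{lem:mix}
There are $C_3=C_3(h)$ and $c_1=c_1(h,\omega)>0$ such that the following holds when $n,s\le c_1p$. Every design admits a prior on $\mathcal Z$ for which the mixture of the laws $N(0,\bar A_\xi)^{\otimes n}$ is within $0.02$ of $\Q$ in total variation. Also, $\mathcal Y$ has standard Gaussian probability at least $0.99$.
\end{lemma}

\begin{proof}
All densities are relative to standard Gaussian laws. Given $\xi$, the density of $X$ is $\det(\bar A_\xi)^{-n/2}\exp(\|XG\|_F^2/2)$. Choose the prior with density proportional to $1_{\mathcal Z}\det(\bar A_\xi)^{n/2}$, which cancels the determinant. We compare the resulting joint law $\mathbb P$ of $(\xi,X)$ with a second law $\tilde{\mathbb P}$:
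\[
\mathbb P\ \propto\ 1_{\mathcal Z}(\xi)\,e^{\|XG\|_F^2/2},\qquad
\tilde{\mathbb P}\ \propto\ 1_{\mathcal Y}(Y)\,e^{\|XG\|_F^2/2}.
\]
They agree after conditioning on $\mathcal Y\cap\mathcal Z$, so their distance is at most $\mathbb P(\mathcal Y^c)+\tilde{\mathbb P}(\mathcal Z^c)$.

Under $\mathbb P$ and given $\xi$, the rows of $Y$ are independent $N(0,I+D)$ vectors, with $D\succeq0$ and $\Tr D\le h+2$. Thus $YY^\top$ has the law of $\Xi\Xi^\top+\Xi D\Xi^\top$ with $\Xi$ standard Gaussian, and
\[
\mathbb E\|YY^\top-qI\|\le C\sqrt{nq}+n(h+2).
\]
Markov's inequality gives $\mathbb P(\mathcal Y^c)\le0.01$ for large $C_3$. The case $D=0$ gives the last claim of the lemma. For small $c_1$, all $w_i$ lie in $[0,2]$ on $\mathcal Y$.

Now fix $Y\in\mathcal Y$. Since $\|Y\|^2\le2q$, the Cauchy--Schwarz inequality gives $\|XG\|_F^2\le0.3(\|U\|_F^2+\|\xi\|_F^2)$. So $\tilde{\mathbb P}$ is well defined, and under it $(U,\xi)$ is, given $Y$, a centered Gaussian vector with covariance at most $2I$. Let $\Pi$ project onto the row space of $Y$. The exponent depends on $\xi$ only through $\Pi\xi$, so $(I-\Pi)\xi$ is standard Gaussian on its range. Replacing $\Pi\xi$ by an independent standard copy produces a standard Gaussian matrix $\xi^0$ with $\mathbb E\|\xi-\xi^0\|_F^2\le3nh$.

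If $c_1$ is small, then with probability at least $0.99$ two things hold: $\|\xi-\xi^0\|_F\le\omega\sqrt q/4$, and $\xi^0$ meets the conditions defining $\mathcal Z$ with $\omega/4$ in place of $\omega$. The first uses Markov's inequality. The second uses $\chi^2$ tails and a union bound over the at most $(eq/s)^s$ sets of rows. Together they imply $\xi\in\mathcal Z$. Hence $\tilde{\mathbb P}(\mathcal Z^c)\le0.01$.

It remains to find the law of $X$ under $\tilde{\mathbb P}$. The column of $XG$ that involves $\xi_j$ is $Ug_j+\sqrt{t_j/q}\,Y\xi_j$. For a standard Gaussian $z$ and $\|M\|<1$,
\[
\mathbb E\,e^{\|a+Mz\|^2/2}=\det(I-MM^\top)^{-1/2}\,e^{a^\top(I-MM^\top)^{-1}a/2}.
\]
Applying this to each $\xi_j$ shows that $X$ has density proportional to
\[
1_{\mathcal Y}\prod_{i\le n}\Big[\prod_j(1-t_jw_i)^{-1/2}\Big]\exp\Big(\frac12\,o_i^\top U\Phi(w_i)U^\top o_i\Big).
\]
This is the law $\Q$.
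\end{proof}

For $0\preceq\Phi,\Phi'\preceq I/8$, the Kullback--Leibler divergence between $N(0,(I-\Phi)^{-1})$ and $N(0,(I-\Phi')^{-1})$ is at most $C\|\Phi-\Phi'\|_F^2$. So for any two designs and any $Y\in\mathcal Y$,
\begin{equation}\label{eq:kl}
\KL\big(\Q(\cdot\mid Y)\,\|\,\Q'(\cdot\mid Y)\big)\le Cn\max_{|w-1|\le C_3\sqrt{n/p}}\|\Phi(w)-\Phi'(w)\|_F^2 .
\end{equation}
If the designs differ by an orthogonal transformation of $\R^m$, they have the same $\psi$, and \eqref{eq:kl} also bounds $\KL(\Q\,\|\,\Q')$. In general we have the following.

\begin{lemma}\label{lem:marginal}
Under the conditions of Lemma~\ref{lem:mix}, the laws of $Y$ under $\Q$ and $\Q'$ are within $C\sqrt{n/p}$ in total variation.
\end{lemma}

\begin{proof}
The derivative $\dot\psi$ is bounded on $[0,2]$. On the convex set $\{\|Y\|^2\le2q\}$, the function $f(Y)=\sum_i\psi(w_i)$ has gradient $(2/q)\dot\psi(YY^\top/q)Y$, whose Frobenius norm is at most $C\sqrt{n/p}$. Extend $f$ to all matrices with the same Lipschitz constant. Gaussian concentration gives $\mathbb E|e^{f-\mathbb Ef}-1|\le C\sqrt{n/p}$ under the standard Gaussian law. Since $\mathcal Y$ has probability at least $0.99$, both marginals are within $C\sqrt{n/p}$ of the standard Gaussian law conditioned on $\mathcal Y$.
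\end{proof}

To make \eqref{eq:kl} small we use partial fractions. For $J\ge1$ let $\tau_j=j/(10J)$. There are positive numbers $\gamma,\gamma_0,\ldots,\gamma_J$, depending only on $J$, with $\sum_j\gamma_j\le0.05$ and
\begin{equation}\label{eq:pf}
\sum_{j=0}^J\frac{(-1)^j\gamma_j}{1-\tau_jw}=\frac{\gamma\,(1-w)^J}{\prod_{j=1}^J(1-\tau_jw)} .
\end{equation}
Indeed, the right side has a positive limit at infinity. For $j\ge1$, its coefficient of $(1-\tau_jw)^{-1}$ is $\gamma(1-1/\tau_j)^J/\prod_{i\ge1,\,i\ne j}(1-\tau_i/\tau_j)$, which has sign $(-1)^j$. It remains to take $\gamma$ small.

\subsection{Proof of Theorem~\ref{thm:spiked}(c)}

We construct families with separated targets. An estimator that is accurate with probability at least $3/4$ throughout the class identifies the member of the family. By Lemma~\ref{lem:mix} it does so with probability at least $0.73$ under each $\Q$, and we show that this is impossible. We use the standard sparse packing bound: under \eqref{eq:rich}, with $m=\lfloor p/2\rfloor$, there is a set $\mathcal V$ of $(k-1)$-sparse unit vectors in $\R^m$, orthogonal to $e_1$, with pairwise distances at least $1/2$ and $\log|\mathcal V|\ge\max(cL,4)$.

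First let $h\ge1$ and $n\le c_1p$, with $\omega=0.1$. Use \eqref{eq:pf} with $J=h$. Our designs have $t_j=\tau_j$, and $G_0$ is a single $k$-sparse column $g_0$ with $\|g_0\|^2\ge\gamma_0$.

Every such design gives $\bar A_\xi\in\mathcal S$ for all $\xi\in\mathcal Z$, with $V=\range(G)$ and $W$ spanned by $g_0$. To see this, write $a=(a_0,a')\in\R\times\R^h$. Then
\[
\|(Ga)^{\rm bot}\|^2\ge0.9\,\tau_1\|a'\|^2,\qquad\|Ga\|\ge\sqrt{\gamma_0}\,|a_0|-\|a'\| .
\]
Hence $G^\top G\succeq cI$, which gives the eigengap. If $v=Ga$ is a unit vector orthogonal to $g_0$, then $1=v^\top G(0,a')\le\|a'\|$. So $\|v^{\rm bot}\|^2\ge0.9\,\tau_1$, and \eqref{eq:spread} gives the condition on $W_{\rm dense}$.

\medskip\noindent\emph{First family.} Let $m=2$. For $0\le j\le h$, put $g_j=\sqrt{\gamma_j}\,e_1$ if $j$ is even and $g_j=\sqrt{\gamma_j}\,e_2$ if $j$ is odd. Then $\Phi(w)$ is diagonal, and by \eqref{eq:pf} its two diagonal entries differ by at most $C|w-1|^h$. Let the second design be the rotation of the first by an angle $\theta$. The target turns by $\theta$, while $\|\Phi(w)-\Phi'(w)\|_F\le C\theta|w-1|^h$. By \eqref{eq:kl},
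\[
\KL(\Q\,\|\,\Q')\le C\theta^2n(n/p)^h\le C\theta^2/B .
\]
With $\theta^2=c\min(1,B)$, Pinsker's inequality bounds the total variation distance by $0.1$. This proves the lower bound $c\min(1,B)$.

\medskip\noindent\emph{Second family.} Let $m=\lfloor p/2\rfloor$ and $0<\eps\le1$. For $v\in\mathcal V$ and $0\le j\le h$, put $g_j=\sqrt{\gamma_j}\,(e_1+(-1)^j\eps v)$. These designs differ by orthogonal transformations. Their targets are the lines through $e_1+\eps v$, which are at least $c\eps$ apart. We have
\[
\Phi(w)=(e_1e_1^\top+\eps^2vv^\top)\sum_{j=0}^h\frac{\gamma_j}{1-\tau_jw}+\eps(e_1v^\top+ve_1^\top)\sum_{j=0}^h\frac{(-1)^j\gamma_j}{1-\tau_jw}.
\]
By \eqref{eq:kl} and \eqref{eq:pf}, all pairwise divergences are at most $C(n\eps^4+\eps^2/B)$. For $\eps^2=c\min(1,LB,\sqrt{L/n})$ this is at most $\frac14\log|\mathcal V|$. By Fano's inequality, the average probability of identifying $v$ is then at most $1/2$. This proves the lower bound $c\min(1,LB,\sqrt{L/n})$.

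Since $R\le\min(1,B)+\min(1,LB,\sqrt{L/n})$, one of the two families gives the claim.

Finally, let $h=0$ or $n>c_1p$. Then $B\le C/n$, so $R\le C\min(1,L/n)$. Take $\bar A=I+x_vx_v^\top+P$, where $x_v$ is the unit vector along $e_1+\eps v$. Here $P$ projects onto the span of the indicators of $h$ disjoint sets of $\lfloor q/h\rfloor\ge2s$ bottom coordinates, and $P=0$ if $h=0$. These matrices lie in $\mathcal S$, and the pairwise divergences of the samples are at most $Cn\eps^2$. Fano's inequality with $\eps^2=c\min(1,L/n)$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:general}(b)}

Let $m=2$ and $\beta=0.01$, and use \eqref{eq:pf} with $J=2h$. Each of two designs has $h$ dense columns, with top block $\sqrt{\gamma_j}\,e_2$ and parameter $\tau_j$. The first uses $j=1,3,\ldots,2h-1$, and the second uses $j=2,4,\ldots,2h$. Their $2\times2$ matrices $G_0$ satisfy
\[
G_0G_0^\top=\begin{pmatrix}\beta&\beta\\\beta&2\beta\end{pmatrix}\qquad\text{and}\qquad G_0'G_0'^\top=\begin{pmatrix}\beta&\beta\\\beta&2\beta+\gamma_0\end{pmatrix}.
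\]
Then $\Phi'-\Phi$ is $e_2e_2^\top$ times the function in \eqref{eq:pf}. By \eqref{eq:kl}, Pinsker's inequality and Lemma~\ref{lem:marginal}, the total variation distance between $\Q$ and $\Q'$ is at most
\[
C\sqrt{n/p}+C\sqrt{n(n/p)^{2h}} .
\]
This is at most $0.1$ when $n\le cp^{2h/(2h+1)}$. It remains to show that, for a small constant $\omega$, both designs give matrices in $\mathcal G$ and their targets are separated.

The space $\range(G)$ has dimension $h+2=r+1$ and contains $e_1$ and $e_2$. Let $\mu>0$ be the least eigenvalue of $GG^\top$ on it, with unit eigenvector $b$. Suppose first that $\xi^\top\xi=qI$. Use the orthonormal basis formed by $e_1$, $e_2$ and the columns of $\xi/\sqrt q$. In this basis, the nonzero off-diagonal entries of $GG^\top$ form a star centered at $e_2$. The leaf $e_1$ has diagonal entry $\beta$ and edge weight $\beta$. The leaf with index $j$ has diagonal entry $\tau_j$ and edge weight $\sqrt{\gamma_j\tau_j}$. The center has diagonal entry $[\Phi(0)]_{22}$.

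After changing the sign of $e_2$, the Perron--Frobenius theorem shows that $\mu$ is simple and that $b$ has no zero coordinate. The eigenvector equations at the leaves then show that $\mu$ differs from each leaf's diagonal entry; in particular $\mu<\beta$. Substituting them into the equation at the center gives
\[
\mu=[\Phi(0)]_{22}+\frac{\beta^2}{\mu-\beta}+\sum_j\frac{\gamma_j\tau_j}{\mu-\tau_j}=[\Phi(1/\mu)]_{22}+\frac{\beta^2}{\mu-\beta}.
\]
If the two designs had the same $\mu$, the function in \eqref{eq:pf} would vanish at $w=1/\mu\ne1$, which is false. So their values of $\mu$ differ by a constant depending only on $h$.

For general $\xi\in\mathcal Z$, use the columns of $\xi(\xi^\top\xi)^{-1/2}$ in the basis. The matrix of $GG^\top$ changes by $O(\omega)$. Fix $\omega$ so small that three properties persist uniformly on $\mathcal Z$: the gap above $\mu$ is at least $c$; the top block of $b$ has $\|b^{\rm top}\|\ge c$; and any two values of $\mu$ from different designs differ by at least $c$.

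The matrix $\bar A_\xi$ now has a constant gap after its $r$-th eigenvalue, and $V=\range(G)\cap b^\perp$. The dense columns vanish in the first coordinate, so $V$ contains the $2$-sparse vector
\[
(GG^\top-\mu I)e_1=(\beta-\mu)e_1+\beta e_2 .
\]
Let $W$ be its span. The lines $W$ from the two designs are separated by a constant angle. If $v\in V$ is a unit vector orthogonal to $W$, then $v^{\rm top}$ and $b^{\rm top}$ are both orthogonal to $W$ in $\R^2$, and hence parallel. From $v^\top b=0$ we get $\|v^{\rm top}\|\,\|b^{\rm top}\|\le\|v^{\rm bot}\|$, so $\|v^{\rm bot}\|\ge c$. By \eqref{eq:spread}, $\bar A_\xi\in\mathcal G$.

An estimator with sufficiently small constant loss, with probability at least $3/4$ throughout $\mathcal G$, would identify the design with probability at least $0.73$ under both $\Q$ and $\Q'$. This contradicts the bound on their distance. \qed

\end{document}
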